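# Selective Sampling with Unknown Drift: The Optimal Trade-off Between Mistakes and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective sampling algorithm classifies a stream of instances and sees only the labels it asks for. For a drifting linear target, the bound of Moroshko and Crammer needs the amount of drift in advance and does not relate mistakes to a query budget. We remove both limitations. We determine, up to absolute constants, the minimax number of mistakes as a function of the query budget, the horizon, the dimension, and the hinge loss, norm and path length of the target. One algorithm attains this rate with no knowledge of the target. We also give a polynomial-time algorithm whose coefficient on the hinge loss is arbitrarily close to the optimal $1/2$. For squared drift $V$ over $T$ rounds in dimension $d$, it improves the drift term from $(dT)^{2/3}V^{1/3}$ to the optimal $\sqrt{dTV}$.

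## 1 Introduction

We study online binary classification when labels are costly and the best classifier changes over time. A spam filter is a typical case: it can ask about only a few messages, and what counts as spam keeps changing. A learner that stops asking will not notice a change, so drift forces a trade-off between mistakes and queries.

Cesa-Bianchi, Gentile and Zaniboni [2] analyzed margin-based random queries against a fixed comparator. Moroshko and Crammer [1] extended this approach to moving comparators. The bound for their LASEC-SS algorithm has a drift term of order $(dT)^{2/3}V_m^{1/3}$, where $V_m$ is the squared drift between updates. They left open how to avoid tuning to the drift, and how mistakes trade off against queries.

More is known when all labels are available. Let $U$ be the largest norm of the comparator and $P$ its path length. First-order algorithms pay $O(UP)$ for drift [3, 4]. Sakaue, Bao and Cao [5] obtain such a term on top of the comparator's surrogate loss, given the diameter of the domain. For exp-concave losses on a bounded domain, Li et al. [6] obtain dynamic regret $\tilde O(d+d^{1/3}T^{1/3}P^{2/3})$. Their analysis charges movement at rate $\sqrt d$, up to logarithmic factors.

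A bound free of $U$ follows from convex body chasing, where the competitive ratio for $m$ requests is $O(\min\{d,\sqrt{d\log m}\})$ [7, 8]. On separable data, one requests the halfspace $\{w:y_tw^\top x_t\ge1\}$ after each mistake, which forces a unit of movement. Christianson [9] showed that the horizon-free competitive ratio is $\Omega(d)$, so no such ratio can yield $O(\sqrt d\,P)$ mistakes.

With a budget of $Q$ labels, uniform subsampling [10] multiplies these drift terms by $T/Q$. Active learning with drift [11] and mistake–query trade-offs [12] have also been studied for independently drawn instances. We allow arbitrary instances.

We show that the supervised cost of drift is of order $\Gamma=P\min\{U,\sqrt d\}$. We then show that the subsampling bound $\Gamma T/Q$ is not optimal, and find the optimal rate (Table 1). To our knowledge, both results are new.

| Method | All labels available | $Q$ labels |
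|---|---|---|
| LASEC-SS [1] | $(dT)^{2/3}V_m^{1/3}$ | no bound in terms of $Q$ |
| First-order [3–5] | $UP$ | $\frac TQ\,UP$ |
| Chasing [7, 8], separable data | $P\min\{d,\sqrt{d\log(dP)}\}$ | $\frac TQ\,P\min\{d,\sqrt{d\log(dP)}\}$ |
| **This work, with matching lower bounds** | $\Gamma$ | $\Gamma+\frac TQ\,P\min\Big\{U,\sqrt{1+\frac{d}{\ln(e+Q/\Gamma)}}\Big\}$ |

*Table 1: Drift terms of mistake bounds. In the two middle rows, the last column is obtained by uniform subsampling.*

## 2 Problem setting

A sequence $(x_1,y_1),\dots,(x_T,y_T)$ is fixed in advance, with $x_t\in\mathbb R^d$, $\|x_t\|\le1$ and $y_t\in\{-1,+1\}$. On round $t$ the learner sees $x_t$, predicts $\hat y_t$, and may then query $y_t$. Let $M_t$ indicate a mistake and $Z_t$ a query. Mistakes count on all rounds, and $M=\sum_tM_t$.

The hinge loss is $\ell_t(u)=[1-y_tu^\top x_t]_+$. For a comparator $u_1,\dots,u_T$, with $u_0=0$, define
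$$L=\sum_{t=1}^T\ell_t(u_t),\quad U=\max\{1,\max_t\|u_t\|\},\quad P=\sum_{t=1}^T\|u_t-u_{t-1}\|,\quad V=\sum_{t=2}^T\|u_t-u_{t-1}\|^2 .$$
Note that $P$ includes $\|u_1\|$. Passing to a subsequence of rounds does not increase $L$, $U$ or $P$. Our upper bounds hold for all comparators at once, so bounds for a margin $\gamma$ follow by substituting $u_t/\gamma$.

Let $\mathcal C(L,U,P)$ be the set of sequences that admit a comparator whose three corresponding quantities are at most $L$, $U$ and $P$. Asymptotic notation hides only absolute constants.

## 3 Algorithms

LASEC [1] predicts from the least cost of a comparator path, with squared loss and squared steps. We use hinge loss and unsquared steps, and average over a linear perturbation.

Fix $0<\varepsilon\le1/4$, put $\lambda=\sqrt d/\varepsilon$, and let $\mathbb B$ be the ball of radius $\lambda$ about the origin. For a list $S$ of $k$ examples and $\theta\in\mathbb B$, define
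$$G_S(\theta)=\inf_{v_1,\dots,v_k}\Big\{\sum_{i=1}^k\big([1-y_iv_i^\top x_i]_++\lambda\|v_i-v_{i-1}\|\big)-\theta^\top v_k\Big\},\qquad v_0=0 .$$
This function is concave and takes values in $[0,k]$. The score of an instance $x$ is
$$p_S(x)=\mathbb E_\theta\big[G_S(\theta-x/2)-G_S(\theta+x/2)\big],$$
where $\theta$ is uniform on $\mathbb B_x=(\mathbb B+x/2)\cap(\mathbb B-x/2)$.

The function $G_S$ is the conjugate of the work function, and its average over $\mathbb B$ is the potential of Sellke [7]. The score is a finite-difference analogue of his functional Steiner point. We bound its loss directly, without bounding any movement, and this removes the logarithm.

**Lemma 1.** *Let $S_i$ be the first $i$ examples of any list of $k$ examples. For every comparator on this list,*
$$(1-\varepsilon)\sum_{i=1}^k[1-y_i\,p_{S_{i-1}}(x_i)]_+\le L+\frac{\sqrt d}{\varepsilon}P .$$

*Proof.* Let $S'$ be $S$ followed by $(x,y)$. Let $a\in\{0,1\}$, and suppose that $\theta$ and $\theta+ayx$ lie in $\mathbb B$. For all $v,v'$,
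$$[1-yv'^\top x]_++\lambda\|v'-v\|-\theta^\top v'\ \ge\ a+\lambda\|v'-v\|-(\theta+ayx)^\top v'\ \ge\ a-(\theta+ayx)^\top v .$$
Hence $G_{S'}(\theta)\ge a+G_S(\theta+ayx)$.

Taking $a=0$ shows that $G_{S'}-G_S\ge0$ on $\mathbb B$. Taking $a=1$ shows that the average of $G_{S'}-G_S$ over the set $\mathbb B_x-yx/2\subseteq\mathbb B$ is at least $1-yp_S(x)$. So the average $\Phi(S)$ of $G_S$ over $\mathbb B$ satisfies
$$\Phi(S')-\Phi(S)\ge\frac{|\mathbb B_x|}{|\mathbb B|}\,[1-yp_S(x)]_+ .$$

Each chord of $\mathbb B$ parallel to $x$ loses length at most $1$ in passing to $\mathbb B_x$. The volumes of the unit balls in dimensions $d-1$ and $d$ have ratio at most $\sqrt d$ (Appendix A.2). Thus $|\mathbb B_x|/|\mathbb B|\ge1-\sqrt d/\lambda=1-\varepsilon$.

Finally, $\Phi(S_0)=0$. Substituting the comparator into $G_{S_k}$ gives $\Phi(S_k)\le L+\lambda P$, because $\theta$ has mean zero. Summing the increments proves the lemma. ∎

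Our first algorithm, WF-SS (work-function selective sampling), combines this score with projected Perceptrons [3], which do better when $U$ is small. The combination uses Vovk's mix loss [13]. The query rule adapts that of [2], and the randomized prediction exploits the surrogate gap as in [14].

> **Figure 1: WF-SS**
>
> **Parameters:** $0<q\le1$ and $0<\varepsilon\le1/4$. Put $\kappa=2(1-\varepsilon)^2$ and $J=1+\lfloor\log_2\sqrt d\rfloor$.
>
> **Initialize:** $S$ empty; $\alpha_j=2^{-j-2}$ for $0\le j\le J$; $w_j=0$ and $R_j=2^{j-1}$ for $1\le j\le J$.
>
> **For** $t=1,2,\dots$
> - Set $p_0=(1-\varepsilon)p_S(x_t)$, and $p_j=w_j^\top x_t$ for $j\ge1$.
> - For $y=\pm1$ set
> $$h_{t,j}(y)=[1-\varepsilon-yp_j]_+,\qquad H_t(y)=-\frac1\varepsilon\ln\frac{\sum_j\alpha_je^{-\varepsilon h_{t,j}(y)}}{\sum_j\alpha_j},$$
> and let $\sigma_t=H_t(1)+H_t(-1)$.
> - Predict $y$ with probability $H_t(-y)/\sigma_t$.
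> - Independently, query with probability $q\kappa/\sigma_t$.
> - On a query, append $(x_t,y_t)$ to $S$ and multiply each $\alpha_j$ by $e^{-\varepsilon h_{t,j}(y_t)}$. For each $j\ge1$ with $h_{t,j}(y_t)>0$, replace $w_j$ by the projection of $w_j+2\varepsilon y_tx_t$ onto the ball of radius $R_j$.

To improve on the factor $T/Q$, we concentrate queries on uncertain rounds. A mistake discovered on any other round is then very informative. Thresholding a weighted vote in this way is familiar from learning with abstentions [15]. Here it requires a potential that tolerates drift.

For $s\ge8$ put
$$\delta=e^{-s},\qquad \mu=4\sqrt{s(d+s)},\qquad g(z)=e^{-s\|z\|^2},\qquad \nu=\int g=(\pi/s)^{d/2}.$$
For a weight function $c:\mathbb R^d\to[0,1]$ and the current instance $x$, define
$$f_c(z)=\sup_uc(u)g(z-u),\qquad W(c)=\frac1\nu\int f_c,$$
$$c^y(u)=c(u)\,\mathbf 1[yu^\top x\ge1],\qquad \bar c(u)=\sup_vc(v)e^{-\mu\|u-v\|}.$$
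Up to scaling, $W$ is a weighted Wills functional [16, 17]. Related potentials based on inflated version spaces appear in contextual search [18].

> **Figure 2: The staged learner**
>
> **Parameters:** $T$ and $Q$. Put $q=Q/(32T)$ and $q_s=\min\{1,qs\}$. Let $s_0$ be the least power of two that is at least $\max\{8,d\}$.
>
> Run stages $s=s_0,s_0/2,\dots,8$. For each distinct value of $q_s$, keep one *helper*, a copy of WF-SS with parameters $(q_s,1/4)$. Each stage starts from $c(u)=e^{-\mu\|u\|}$ and handles a round as follows.
>
> - **Confident round:** $\min_yW(c^y)\le6\delta W(c)$. Predict a label maximizing $W(c^y)$. Query with probability $q$. If the query reveals a mistake, update $c\leftarrow\overline{\max\{c^{y_t},\delta c\}}$.
> - **Uncertain round:** otherwise. Pass $x_t$ to the helper of rate $q_s$, copy its prediction, and make any query it requests. Independently, with probability $q_s$, query and update $c\leftarrow\overline{\max\{c^{y_t},c/2\}}$.
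>
> A stage $s>8$ ends once it has made $\lfloor Q/s\rfloor$ uncertain updates (at once if this number is zero). Stage $8$ never ends.

Our final algorithm, **AUTO-SS**, runs the staged learner to obtain predictions $\tilde y_t$. It predicts using WF-SS with parameters $(Q/(32T),1/4)$ and one extra expert, whose score is $(1-\varepsilon)\tilde y_t$ and whose initial weight is $1/2$. Each component has its own coins and uses only the labels it requests.

## 4 Analysis

We state the two main results and then prove them. Let $\hat P\le P$ be the path length of the comparator restricted to the rounds that WF-SS queries.

**Theorem 2.** *WF-SS queries each label with probability at most $q$. For every sequence and every comparator,*
$$\mathbb E M\le\frac1{2(1-\varepsilon)^2}\left(L+\frac{3+\min\{3U,\sqrt d\}\,\mathbb E\hat P}{\varepsilon q}\right).$$

**Remark 3.** The coefficient of $L$ cannot be below $1/2$, as fair random labels and $u_t=0$ show. A polynomial-time implementation satisfies the same bound with an additional $2/q$ (Appendix A.3).

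**Theorem 4.** *Let $1\le Q\le T$ be integers, and let $L\ge0$, $P\ge3$ and $1\le U\le P$. Put*
$$\Gamma=P\min\{U,\sqrt d\},\qquad\Lambda=\ln(e+Q/\Gamma),\qquad K=\min\big\{U,\sqrt{1+d/\Lambda}\big\},$$
$$\mathcal R=\min\Big\{T,\ L+\Gamma+\frac TQ\,KP\Big\}.$$

*(a) AUTO-SS, which is given only $d$, $T$ and $Q$, makes at most $Q$ expected queries on every sequence. On every sequence in $\mathcal C(L,U,P)$ it has $\mathbb EM=O(\mathcal R)$.*

*(b) Every algorithm that makes at most $Q$ expected queries on each sequence in $\mathcal C(L,U,P)$ has $\mathbb EM=\Omega(\mathcal R)$ on one of them, even if it knows $L$, $U$ and $P$.*

**Remark 5.** Once $Q\ge e^d\Gamma$, the last term of $\mathcal R$ is of order $PT/Q$, with no dependence on the dimension or the norm. The condition $P\ge3$ only ensures that the comparator can reverse a label once.

### Proof of Theorem 2

We have $h_{t,j}(1)+h_{t,j}(-1)\ge2(1-\varepsilon)$. The inequality $-\ln z\ge1-z$ and the subadditivity of $1-e^{-z}$ give
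$$\sigma_t\ge\frac{1-e^{-2\varepsilon(1-\varepsilon)}}\varepsilon\ge\kappa .$$
So the query probability is at most $q$. The mistake probability is $H_t(y_t)/\sigma_t$, and therefore
$$\mathbb EM=\frac1{\kappa q}\,\mathbb E\sum_tZ_tH_t(y_t).\tag{1}$$

A query multiplies $\sum_j\alpha_j$ by $e^{-\varepsilon H_t(y_t)}$, and this sum is initially at most $1$. Hence, for every expert $j$ with initial weight $\alpha_j^0$,
$$\sum_tZ_tH_t(y_t)\le\sum_tZ_th_{t,j}(y_t)+\frac1\varepsilon\ln\frac1{\alpha_j^0}.\tag{2}$$

Write $\hat L=\sum_tZ_t\ell_t(u_t)$. For $j=0$, Lemma 1 bounds the right side of (2) by $\hat L+(\sqrt d\,\hat P+\ln4)/\varepsilon$.

Now suppose $3U<\sqrt d$. Let $\hat U\le\min\{U,\hat P\}$ be the largest comparator norm on queried rounds, and take the least $j\ge1$ with $R_j\ge\hat U$. It exists because $R_J>\sqrt d/2$. Then $R_j\le\max\{1,2\hat U\}\le2U$ and $\ln(1/\alpha_j^0)=\ln(8R_j)\le3+\hat P$. The standard projected-gradient bound (Appendix A.1) gives
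$$\sum_tZ_th_{t,j}(y_t)\le\hat L+\frac{3R_j\hat P}{4\varepsilon}.\tag{3}$$
So the right side of (2) is at most $\hat L+(3+3U\hat P)/\varepsilon$.

Substituting the better of the two bounds into (1) and using $\mathbb E\hat L\le qL$ completes the proof. ∎

### Proof of Theorem 4(a)

We need the following properties of $W$. They are proved in Appendix A.2.

**Lemma 6.** *If $W(c)<\infty$, then*

1. $W(c)\ge\sup_uc(u)$;
2. $(1-\delta)\big(W(c^{+1})+W(c^{-1})\big)\le W(c)$;
3. $W(\bar c)\le(1+\delta)W(c)$.

Let $A_s$ and $B_s$ count the confident and uncertain updates of stage $s$. Let $L_s$ be the comparator's hinge loss during that stage, and let $\omega_s$ be the probability that the stage is reached.

*Queries.* The outer copy of WF-SS uses at most $qT$ expected queries. The confident rounds and the uncertain rounds of stage $8$ together use at most $16qT$. The uncertain rounds of a stage $s>8$ use at most $2\mathbb EB_s\le2Q/s$, including the helper's queries. The total is at most $17Q/32+Q/4\le Q$.

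*One stage.* By Lemma 6, a confident update multiplies $W$ by at most $(1+\delta)(6\delta+\delta)\le e^{-s/2}$.

On an uncertain round,
$$W(c^{y_t})\le\Big(\frac1{1-\delta}-6\delta\Big)W(c)\le(1-4\delta)W(c).$$
Since $f_{c^y}\le f_c$, we also have $\max\{f_{c^y},f_c/2\}\le(f_{c^y}+f_c)/2$. So an uncertain update multiplies $W$ by at most $(1+\delta)(1-2\delta)\le e^{-\delta}$. Initially $c=\overline{\mathbf 1_{\{0\}}}$, so $W\le1+\delta$.

For a lower bound on $W$, follow $c(2u_t)$ along the update rounds, starting from $c(0)=1$. The weight function always satisfies $c(u)\ge c(v)e^{-\mu\|u-v\|}$. Thus the comparator's movement lowers $\ln c(2u_t)$ by at most $2\mu P$ in total.

An update lowers $\ln c(2u_t)$ only if $\ell_t(u_t)>1/2$. The decrease is then at most $s$ on a confident round and at most $\ln2$ on an uncertain round. These updates have conditional probability at most $q$ and $qs$, respectively. So the expected decrease from updates is at most $2qs\,\mathbb EL_s$.

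Since $s\le8d$, we have $1+2\mu P\le25\sqrt{sd}\,P$. Lemma 6(1) now gives
$$\frac s2\,\mathbb EA_s+e^{-s}\,\mathbb EB_s\le25\,\omega_s\sqrt{sd}\,P+2qs\,\mathbb EL_s .\tag{4}$$

*Mistakes of the staged learner.* The expected number of confident mistakes in stage $s$ is $\mathbb EA_s/q$. By (4), this is at most $50\,\omega_s(P/q)\sqrt{d/s}+4\mathbb EL_s$.

The rounds passed to a helper do not depend on that helper's coins. We may therefore condition on the other coins and apply Theorem 2. As $\Gamma\ge3$, a helper of rate $q'$ makes at most $16\Gamma/q'$ expected mistakes beyond the hinge loss on its rounds. At most one helper has rate $1$. Each other helper belongs to a single stage $s$, and for it $\Gamma/q'\le(P/q)\sqrt{d/s}$.

Thus the number $\tilde M$ of mistakes of the staged learner satisfies
$$\mathbb E\tilde M\le5L+16\Gamma+\frac{66P}q\sum_s\omega_s\sqrt{d/s}.\tag{5}$$

*Combining the experts.* With the extra expert, the initial weights still sum to at most $1$. So (1), (2) and the mistake bound of Theorem 2 remain valid. Applying (2) to the extra expert as well, we obtain both
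$$\mathbb EM\le L+16\Gamma/q\qquad\text{and}\qquad\mathbb EM\le2\,\mathbb E\tilde M+3/q.\tag{6}$$
Also $M\le T$. The first bound in (6) proves the claim if $K=U$, or $\Lambda<16$, or $qL>\Gamma$. We may therefore assume
$$U>\sqrt{1+d/\Lambda}=K,\qquad\Lambda\ge16,\qquad qL\le\Gamma .$$
By (5) and (6), it remains to show that $\sum_s\omega_s\sqrt{d/s}=O(K)$.

Let $s^*$ be the largest stage index not exceeding $\Lambda/2$. Then $s^*\ge\min\{d,\Lambda/4\}$, so the terms with $s\ge s^*$ are bounded by a geometric sum of size $O(K)$.

A stage $s<s^*$ is reached only if $B_{s^*}\ge\lfloor Q/s^*\rfloor$. Since $Q=(e^\Lambda-e)\Gamma$, this threshold is at least $e^\Lambda\Gamma/(2\Lambda)$. Our assumptions imply $\sqrt d\,P\le\sqrt\Lambda\,\Gamma$, so (4) gives $\mathbb EB_{s^*}\le26\Lambda e^{\Lambda/2}\Gamma$. By Markov's inequality,
$$\omega_s\le52\Lambda^2e^{-\Lambda/2}=O(\Lambda^{-1/2})\qquad\text{for all }s<s^* .$$
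These stages therefore contribute $O(\sqrt{d/\Lambda})=O(K)$. ∎

### Proof of Theorem 4(b)

We construct random sequences in $\mathcal C(L,U,P)$. Unless stated otherwise, rounds left over at the end repeat the last example and comparator.

The query term comes from hiding a label change among many blocks. Suppose $Q\le T/10$. Given an integer $n_0\ge1$, put
$$n=\min\{n_0,Q\},\qquad N=2\lceil4Q/n\rceil,\qquad b=\lfloor T/(nN)\rfloor .$$
Then $8Q\le nN\le10Q$, $b\ge1$ and $nNb\ge T/2$.

**Lemma 7.** *Suppose a sequence starts with $n$ games, each consisting of $N$ blocks of $b$ rounds with predetermined instances. Each game has a fixed default label, and an independent uniform index $I\in\{1,\dots,N\}$ that determines its labels. Blocks before $I$ have the default label, and block $I$ has the opposite label. Then an algorithm with at most $Q$ expected queries has*
$$\mathbb EM\ge\tfrac1{80}\min\{T,\ n_0T/Q\}.$$

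*Proof.* Consider one game, and fix the learner's coins and the indices of earlier games. In a reference run, answer every query in this game with the default label. Let $a$ be the number of blocks among the first $N/2$ in which this run queries. If $I>N/2$, the real run makes those queries too. So it makes at least $a/2$ expected queries in the game.

Let $j\le N/2$ be a block in which the reference run does not query, and suppose it predicts the non-default label $i$ times there. Whenever $I\ge j$, the real run agrees with the reference run through block $j$. Its expected number of mistakes in that block is therefore at least
$$\Pr(I>j)\,i+\Pr(I=j)(b-i)\ge b/N .$$
Summing over these blocks and over games, and taking expectations, gives
$$\mathbb EM\ge\frac bN\Big(\frac{nN}2-2Q\Big)\ge\frac{nb}4\ge\frac T{8N}\ge\frac{nT}{80Q}.\qquad∎$$

We now treat the three terms of $\mathcal R$ separately.

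*(i) The term $\Gamma$.* Let $k=\max\{1,\lfloor\min\{U^2/4,d\}\rfloor\}$, so that $\sqrt k\le U$ and $2\sqrt k\le P$. Put $n'=\min\{T,k\lfloor P/(2\sqrt k)\rfloor\}$.

Present $n'$ blocks of $\lfloor T/n'\rfloor$ identical examples. The instances cycle through the basis vectors $e_1,\dots,e_k$, and each block has a fresh fair label. Call each cycle an *epoch*. Its comparator is the vector of its labels.

The hinge loss is zero, the norm is at most $\sqrt k$, and each epoch adds at most $2\sqrt k$ to the path length. The first round of every block is a mistake with probability $1/2$. Hence $\mathbb EM\ge n'/2=\Omega(\min\{T,\Gamma\})$.

*(ii) The term $L$.* Present $\min\{T,\lfloor L\rfloor\}$ zero instances with fair labels, followed by copies of $(e_1,+1)$, and take $u_t=e_1$. For $L\ge1$ this forces $\Omega(\min\{T,L\})$ mistakes. The case $L<1$ is covered by (i).

*(iii) The term $KPT/Q$.* If $Q>T/10$, this term is $O(\Gamma)$. So assume $Q\le T/10$. By Lemma 7, it suffices to realize the games with $n_0=\Omega(KP)$. Let
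$$k=\lfloor\beta\min\{U^2,d/\Lambda\}\rfloor,$$
where $\beta\le1/256$ is an absolute constant fixed below.

If $k=0$, then $K=O(1)$. Take $x_t=e_1$ and $u_t=y_te_1$. In game $i$, the label starts at $(-1)^i$, switches at block $I$, and stays switched. The path length is $1+2n$, so $n_0=\lfloor(P-1)/2\rfloor=\Omega(KP)$ is admissible.

If $k\ge1$, then $\sqrt k=\Omega(K)$ and $16\sqrt k\le U\le P$. Take
$$n_0=k\lfloor P/(16\sqrt k)\rfloor\ge P\sqrt k/32 .$$
Let $r=\lceil16\ln N\rceil$. There are unit vectors $a_1,\dots,a_N\in\mathbb R^r$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, a pair of random normalized sign vectors violates this with probability at most $e^{-r/8}\le N^{-2}$.

In $\mathbb R^{r+1}$, put $z_j=(a_j,1)/\sqrt2$ and $v_I=\sqrt2\,(4a_I,-3)$. Then
$$\|z_j\|=1,\qquad\|v_I\|\le8,\qquad v_I^\top z_I=1,\qquad v_I^\top z_j\le-1\quad(j\ne I).$$
Presenting $z_j$ in block $j$ thus gives a game with default label $-1$ and zero hinge loss.

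Group the games into epochs of $k$, and place the games of an epoch in $k$ orthogonal copies of $\mathbb R^{r+1}$. The comparator of an epoch concatenates their vectors $v_I$. Its norm is at most $8\sqrt k\le U$. Each epoch adds at most $16\sqrt k$ to the path length, for a total of at most $P$.

It remains to check the dimension. Since $k\ge\beta\min\{U^2,d\}/(2\Lambda)$ and $Q\le e^\Lambda\Gamma$,
$$N\le10\max\{1,Q/n_0\}\le320\,e^\Lambda\sqrt{2\Lambda/\beta}.$$
As $\Lambda\ge1$, it follows that $k(r+1)\le C\beta\ln(1/\beta)\,d$ for a constant $C$ independent of $\beta$. This is at most $d$ for small enough $\beta$.

The largest of the three lower bounds is $\Omega(\mathcal R)$. ∎

### Bounds in terms of squared drift

We now return to the drift measure of [1]. If updates occur at times $t_1<\dots<t_m$, let $V_m=\sum_{i=2}^m\|u_{t_i}-u_{t_{i-1}}\|^2$.

**Corollary 8.** *With $\varepsilon=1/4$, WF-SS satisfies*
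$$\mathbb EM\le\frac89L+\frac4q\Big(3+\sqrt d\,\|u_1\|+\sqrt{dTV}\Big).$$
*The last two terms in the parentheses may be replaced by $\mathbb E\big[\sqrt d\,\|u_{t_1}\|+\sqrt{dmV_m}\big]$.*

*In the supervised setting, predict the sign of $p_S(x_t)$ and append only mistaken examples to $S$. The number $m$ of mistakes then satisfies*
$$(1-2\varepsilon)m\le L+\frac{\sqrt d\,\|u_{t_1}\|}\varepsilon+\frac{dV_m}{4\varepsilon^3}.$$

*Proof.* Cauchy–Schwarz gives $P\le\|u_1\|+\sqrt{TV}$ and $\hat P\le\|u_{t_1}\|+\sqrt{mV_m}$. The claims for WF-SS follow from Theorem 2. For the last claim, apply Lemma 1 to the mistaken rounds, where each hinge term on the left is at least $1$. Then use $\sqrt{dmV_m}/\varepsilon\le\varepsilon m+dV_m/(4\varepsilon^3)$. ∎

The tuned bounds of [1] assume $V_m=O(dT)$. Their drift terms are of order $(dT)^{2/3}V_m^{1/3}$ for LASEC-SS and $d^{4/3}T^{1/3}V_m^{2/3}$ for supervised LASEC. For constant $q$, Corollary 8 improves these rates by factors of $(dT/V_m)^{1/6}$ and $(dT/V_m)^{1/3}$, without tuning to the drift. This compares rates rather than individual sequences: the algorithms update on different rounds, and the bounds of [1] also contain data-dependent terms.

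The rate $\sqrt{dTV}$ cannot be improved.

**Corollary 9.** *Let $d\ge2$ and $6\le U\le\sqrt{TV}$. Define $\Gamma$, $\Lambda$ and $\mathcal R$ with $P=\sqrt{TV}$. Consider the sequences that admit a comparator with hinge loss at most $L$, norms at most $U$ and squared drift at most $V$. The minimax expected number of mistakes with $Q$ expected queries is $O(\mathcal R)$ and $\Omega(\min\{T,L+\Gamma\})$. It is $\Theta(\mathcal R)$ if $Q\ge T/10$, or if $\min\{U^2,d/\Lambda\}$ exceeds a sufficiently large absolute constant.*

*Proof.* These sequences lie in $\mathcal C(L,U,2P)$, so Theorem 4(a) gives the upper bound. Construction (ii) has no drift and applies unchanged.

Use constructions (i) and (iii) with parameters $(\lfloor d/2\rfloor,U/2,P/2)$. This changes $\Gamma$, $\Lambda$ and $K$ only by constant factors. Construction (iii) is needed only under the last hypothesis, which ensures $k\ge1$.

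Each construction has some number $F$ of epochs of a common length $\tau$, the last possibly incomplete, with $F\tau\ge T/2$. Its comparators lie in a ball about the origin of diameter $D\le U$, with $FD\le P/2$.

Place the odd and even epochs in two orthogonal copies of $\mathbb R^{\lfloor d/2\rfloor}$. During each epoch, move the comparator's component in the unused copy at constant speed to its value for the next epoch. The hinge loss stays zero, the norm is at most $U$, and the mistake lower bounds are unaffected. The squared drift is at most
$$\frac{FD^2}\tau=\frac{(FD)^2}{F\tau}\le\frac{P^2}{2T}\le V.\qquad∎$$

## 5 Conclusions

We determined the minimax trade-off between mistakes and queries for drifting linear classifiers, up to absolute constants, and attained it without knowledge of the target. For drift measured by path length, this answers both questions left open in [1]. For squared drift, the same algorithm is optimal when a constant fraction of the labels may be queried. It is also optimal for smaller budgets when the dimension is at least logarithmic in the budget and the norm bound exceeds a constant.

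Two questions remain. The first is the trade-off for squared drift in low dimension with few labels. The second is efficiency: WF-SS runs in polynomial time but is much more expensive than LASEC, and we claim no running-time bound for AUTO-SS.

## A Supplementary material

### A.1 Proof of (3)

This is the argument of [3, 19]. Index the queried rounds by $i=1,\dots,m$. Let $w^{(i)}$ be the vector of expert $j$ before round $i$, and let $h_i$ be its loss. Then
$$4\varepsilon\big(h_i-\ell_i(u_i)\big)\le\|w^{(i)}-u_i\|^2-\|w^{(i+1)}-u_i\|^2 .$$
If $h_i=0$, the right side is zero and the inequality is immediate. Otherwise it follows by expanding the square, since projection does not increase the distance to $u_i$.

Summing by parts, the right sides add up to
$$2u_m^\top w^{(m+1)}-\|w^{(m+1)}\|^2-2\sum_{i=1}^m(u_i-u_{i-1})^\top w^{(i)}\le\|u_m\|^2+2R_j\hat P\le3R_j\hat P.\qquad∎$$

### A.2 Proof of Lemma 6

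Define factorials of real numbers through the gamma function. The standard bound $\frac{d}{dz}\ln z!\le\ln(z+1)$ gives
$$(z+a)!\le z!\,(z+a+1)^a\qquad(z,a\ge0).\tag{7}$$
The unit ball has volume $\pi^{d/2}/(d/2)!$. By (7), the volume ratio used in Lemma 1 is at most $\sqrt{(d+2)/(2\pi)}\le\sqrt d$.

The function $f_c$ is lower semicontinuous, hence measurable.

*Part 1.* Integrate the inequality $f_c(z)\ge c(u)g(z-u)$.

*Part 2.* If $x=0$, both $c^y$ vanish. Otherwise let $\hat x=x/\|x\|$. If $c^y(u)>0$ and $y\hat x^\top z\le0$, then
$$\|z-u\|^2-\|z+y\hat x-u\|^2=2y\hat x^\top(u-z)-1\ge1 .$$
Hence $f_{c^y}(z)\le\delta f_{c^y}(z+y\hat x)$ whenever $y\hat x^\top z\le0$. So at least a fraction $1-\delta$ of $\int f_{c^y}$ lies in the halfspace $\{y\hat x^\top z>0\}$. The halfspaces for $y=\pm1$ are disjoint and $f_{c^y}\le f_c$, which proves the claim.

*Part 3.* We have $f_{\bar c}(z)=\sup_vc(v)\rho(z-v)$, where
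$$\rho(z)=\sup_w\exp\big(-\mu\|w\|-s\|z-w\|^2\big).$$
Put $r=\mu/(2s)=2\sqrt{(d+s)/s}$. The supremum is attained on the segment from $0$ to $z$. For $\|z\|\le r$ this gives $\rho(z)=g(z)$. For $\|z\|>r$ it gives
$$\rho(z)=e^{sr^2-2sr\|z\|}\le e^{-sr\|z\|}.$$

Let $a=\sqrt{2sd}$ and $\phi(z)=e^{-a\|z\|}$. Since
$$(sr-a)r=4(d+s)-2\sqrt{2d(d+s)}\ge d+s,$$
we obtain $\rho\le g+\delta e^{-d}\phi$ everywhere.

Let $\xi$ have density $g/\nu$, so that $a\,\mathbb E\|\xi\|\le a\sqrt{d/(2s)}=d$. The triangle inequality and Jensen's inequality give
$$\frac1\nu(\phi*g)(z)=\mathbb E\,\phi(z-\xi)\ge e^{-d}\phi(z).$$
Thus $\rho\le g+(\delta/\nu)\,\phi*g$. Moving the supremum over $v$ inside the convolution integral yields
$$f_{\bar c}\le f_c+\frac\delta\nu\,\phi*f_c .$$
Finally, (7) gives
$$\frac1\nu\int\phi=\frac{d!}{(d/2)!\,(2d)^{d/2}}\le\Big(\frac{d+1}{2d}\Big)^{d/2}\le1 .$$
Integrating the bound on $f_{\bar c}$ proves Part 3. ∎

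### A.3 Implementing WF-SS

Evaluating $G_S(\theta)$ is a second-order cone program of polynomial size. The set $\mathbb B_x$ occupies at least $3/4$ of $\mathbb B$, so it can be sampled by rejection. On round $t$ we have $0\le G_S\le t$. Hence $O(t^6)$ samples, each evaluated to accuracy $t^{-2}/4$, estimate $p_S(x_t)$ with expected absolute error at most $t^{-2}$.

Equations (1) and (2) hold for the estimated scores. Since the hinge loss is $1$-Lipschitz, the expected cumulative loss of expert $0$ increases by at most $\sum_tt^{-2}<2$. The bound of Theorem 2 therefore increases by at most $2/q$.
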